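# Some lower bounds for partial convex relaxations of quadratic problems with three or more quadratic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a separable quadratic function subject to $m$ convex separable quadratic constraints, which include the unit ball and admit a strictly feasible point. The usual convex relaxation turns the $n$ equations $z_i=y_i^2$ into inequalities. We ask how much is gained by keeping $k$ of them, chosen in the best way. With two constraints one equation is enough for exactness. We show that with three constraints all $n$ may be needed. When the negative curvature of the objective is normalized, the worst-case gap over all dimensions has order $k^{-2}$ for three constraints and $k^{-1}$ for four, up to logarithmic factors. For every fixed $m$ it is $O(k^{-1/2})$, and no faster power rate holds for all $m$.

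*Keywords:* Quadratic problems; Trust region; Convex relaxations; Lower bounds

## 1. Introduction

The subject of this paper is the problem

$$
\begin{aligned}
v^*=\min\quad & f_0(\mathbf y)\\
& f_h(\mathbf y)\le 0\qquad h=1,\dots,m,
\end{aligned}\tag{1}
$$

where

$$
f_h(\mathbf y)=\sum_{i=1}^n\left(a_{hi}y_i^2+b_{hi}y_i\right)+c_h,\qquad h=0,\dots,m.
$$

Quadratic problems with simultaneously diagonalizable Hessians take this form after a change of variables. We work with trust region problems having additional convex constraints.

**Assumption 1.1.** We have $f_1(\mathbf y)=\|\mathbf y\|^2-1$, the functions $f_2,\dots,f_m$ are convex, and some point satisfies all the constraints strictly. Moreover, $a_{0i}\ge-1$ for all $i$.

The last requirement only fixes the scale of the objective.

Replacing $y_i^2$ by a variable $z_i\ge y_i^2$ gives a convex relaxation of (1). In [3] Ben-Tal and den Hertog show that it is exact for one constraint. In [10] Locatelli obtains this result from the KKT conditions and extends the exactness conditions of [3] for two constraints. Sufficient conditions for more constraints, in terms of the equivalent Shor relaxation, are given in [5,12]; see also [9]. Estimates of the gap for general separable problems come from the Shapley–Folkman lemma (see [2] and, for a recent development, [7]).

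These works deal with the relaxation of all the equations $z_i=y_i^2$. When that relaxation is not exact, a natural remedy is to keep a few of them. Write $z_i=y_i^2+s_i$ and

$$
F_h(\mathbf y,\mathbf s)=f_h(\mathbf y)+\sum_{i=1}^n a_{hi}s_i .
$$

For $S\subseteq\{1,\dots,n\}$ we define the partial relaxation

$$
\begin{aligned}
v(S)=\min\quad & F_0(\mathbf y,\mathbf s)\\
& F_h(\mathbf y,\mathbf s)\le0 && h=1,\dots,m\\
& s_i=0 && i\in S\\
& s_i\ge0 && i\notin S,
\end{aligned}\tag{2}
$$

and denote its feasible set by $R(S)$. Thus $v(\emptyset)$ is the bound of [3,10], while $v(\{1,\dots,n\})=v^*$. The least size of a set $S$ with $v(S)=v^*$ is a continuous, coordinatewise analogue of the integrality number of [11].

One may hope that this size is bounded in terms of $m$. Indeed, (2) is a linear program for fixed $\mathbf y$, so it has an optimal solution violating at most $m$ equations. We will see that the hope is justified for $m\le2$ and fails for $m=3$.

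To measure the failure, let

$$
G_m(k)=\sup\ \min_{|S|\le k}\ \bigl(v^*-v(S)\bigr),\tag{3}
$$

where the supremum is over all problems with $m$ constraints that satisfy Assumption 1.1, in any dimension. Note that $G_m(k)$ is nondecreasing in $m$. We have $G_1(0)=0$ by [3,10], and we will check that $G_2(1)=0$. Our main results are the following bounds for $k\ge2$, where the positive constants $c,C$ do not depend on $k$.

| Constraints | Lower bound on $G_m(k)$ | Upper bound on $G_m(k)$ |
|---|---|---|
| $m=3$ | $c\,k^{-2}$ | $C\,k^{-2}\log^3k$ |
| $m=4$ | $c\,(k\log k)^{-1}$ | $C\,k^{-1}\log^2k$ |
| $m\ge m(\delta)$, for any $\delta>0$ | $c\,k^{-1/2-\delta}$ | $39(m+1)^{3/2}k^{-1/2}$ |

The last upper bound holds for every $m$. We are not aware of earlier bounds on the decay of (3). In particular, Shapley–Folkman estimates give only a constant here, since a single variable can use the whole radius of the ball.

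Section 2 derives the optimality conditions we need and treats two constraints. Section 3 gives the examples with three and four constraints and the bounds that nearly match them. Section 4 deals with an arbitrary number of constraints.

The results apply to spatial branch-and-bound, where $S$ is the set of variables whose ranges are subdivided (see Remark 3.1). They concern the strength of the relaxation and are not hardness results. For fixed $m$, problem (1) can be solved to a given tolerance in polynomial time by other means [4].

## 2. The case of one or two constraints

We begin with some facts that hold for every $m$. Let $\tau(\mathbf s)=\sum_i s_i$. If $(\mathbf y,\mathbf s)\in R(\emptyset)$, then $\|\mathbf y\|^2+\tau(\mathbf s)\le1$, and $\mathbf y$ is feasible for (1) because the constraints are convex. Hence

$$
v^*\le f_0(\mathbf y)\le F_0(\mathbf y,\mathbf s)+\tau(\mathbf s).\tag{4}
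$$

In particular, $G_m(k)\le1$.

Substituting $s_i=\sigma_i^2$ for $i\notin S$ turns (2) into a quadratic problem in $(\mathbf y,\boldsymbol\sigma)$. We call (1) *regular* if, for every $S$, the gradients of the active constraints of this problem are linearly independent at every feasible point.

It is enough to prove upper bounds on $G_m(k)$ for regular problems. To see this, replace $f_h$ by $f_h-\delta_h$ with $\delta_h\ge0$, $h=2,\dots,m$. Apply Sard's theorem to each subfamily of these constraints, both on the whole $(\mathbf y,\boldsymbol\sigma)$ space and on its unit sphere. It shows that almost all such perturbations are regular. By compactness, each of the finitely many values $v(S)$ converges to its original value as the perturbation tends to zero.

As in [10], the information we need is carried by the quadratic coefficients of the Lagrangian. Part (b) of the next lemma is due to Yuan [13] for two constraints. Topological bounds of this kind for several quadratic forms go back to [1]. We include a proof.

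**Lemma 2.1.** *Let (1) be regular and satisfy Assumption 1.1. Let $\rho>0$, and let $(\mathbf y,\mathbf s)$ minimize $F_0+\rho\tau$ over $R(S)$. There exist $\lambda_1,\dots,\lambda_m\ge0$ such that the numbers $\nu_i=a_{0i}+\sum_{h=1}^m\lambda_ha_{hi}$ have the following properties.*

*(a) $\nu_i\ge-1$ for all $i$, and $\nu_i=-\rho$ whenever $s_i>0$.*

*(b) At most $m-1$ of the $\nu_i$ are negative.*

*(c) For every $(\mathbf y',\mathbf s')\in R(\emptyset)$,*

$$
\sum_{i=1}^n\nu_i\left[(y_i'-y_i)^2+s_i'\right]\le F_0(\mathbf y',\mathbf s')-F_0(\mathbf y,\mathbf s)-\rho\tau(\mathbf s).\tag{5}
$$

**Proof.** The KKT conditions at $\mathbf w=(\mathbf y,\boldsymbol\sigma)$ give multipliers $\lambda_h\ge0$ with

$$
\begin{aligned}
&2\nu_iy_i+b_{0i}+\textstyle\sum_h\lambda_hb_{hi}=0 && i=1,\dots,n\\
&(\nu_i+\rho)\sigma_i=0 && i\notin S\\
&\lambda_hF_h(\mathbf y,\mathbf s)=0 && h=1,\dots,m.
\end{aligned}
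$$

Together with Assumption 1.1, they imply (a). For $L=F_0+\sum_h\lambda_hF_h$ they also give

$$
L(\mathbf y',\mathbf s')=F_0(\mathbf y,\mathbf s)+\rho\tau(\mathbf s)+\sum_i\nu_i\left[(y_i'-y_i)^2+s_i'\right].
$$

Since $L\le F_0$ on $R(\emptyset)$, (c) follows.

For (b), regard all functions as functions of $(\mathbf y,\boldsymbol\sigma)$. If $m$ of the $\nu_i$ are negative, the Hessian of $L+\rho\tau$ is negative definite on an $m$-dimensional subspace $W$. By the second-order necessary condition, it is positive semidefinite on the tangent space of the active constraints. These two subspaces therefore meet only at zero. It follows that all $m$ constraints are active and that the map

$$
\Phi:W\to\mathbb R^m,\qquad \Phi(\mathbf u)=\bigl(F_h(\mathbf w+\mathbf u)\bigr)_{h=1}^m,
$$

has a nonsingular zero at $\mathbf u=\mathbf 0$.

The first component of $\Phi$ tends to $+\infty$ with $\|\mathbf u\|$. Thus $\Phi$ is proper and not surjective, so its degree is zero. It must then have a second zero $\mathbf u\ne\mathbf 0$. The point $\mathbf w+\mathbf u$ is feasible, and $F_0+\rho\tau$ coincides with $L+\rho\tau$ both there and at $\mathbf w$. The latter function is stationary at $\mathbf w$ and strictly concave along $W$, which contradicts the optimality of $\mathbf w$. □

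For $m=1$, (a) and (b) force $\mathbf s=\mathbf 0$ for every $\rho>0$, and we recover $G_1(0)=0$. For $m=2$ they leave room for just one index.

**Theorem 2.1.** *Under Assumption 1.1 with $m=2$, there exists an index $j$ such that $v(\{j\})=v^*$.*

**Proof.** We may assume that the problem is regular and that $v(\emptyset)<v^*$.

First we show that $v(S)<v^*$ implies $v(S)=v(\emptyset)$. Apply Lemma 2.1 with $0<\rho<v^*-v(S)$. The minimizer has $\mathbf s\ne\mathbf 0$, so exactly one $\nu_i$ is negative, and it equals $-\rho$. Inserting an optimal solution of the convex relaxation into (5) gives $-5\rho\le v(\emptyset)-v(S)$. Now let $\rho\to0$.

It remains to find $j$ with $v(\{j\})>v(\emptyset)$. By Slater's condition, the convex relaxation has optimal multipliers. Its optimal solutions minimize the corresponding Lagrangian $L$ over $\mathbf y\in\mathbb R^n$, $\mathbf s\ge\mathbf 0$. Let $Z$ be the set of indices whose quadratic coefficient in $L$ is zero. Since $L$ is bounded below, it does not depend on $y_i,s_i$ for $i\in Z$. Every optimal solution has $s_i=0$ for $i\notin Z$, and therefore $Z\ne\emptyset$.

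Suppose that $|Z|\ge2$, and fix an optimal solution $(\mathbf y,\mathbf s)$. Consider the connected set of points $\mathbf y'$ that agree with $\mathbf y$ outside $Z$ and satisfy $f_1(\mathbf y')=F_1(\mathbf y,\mathbf s)$. Choosing $y_i'=\pm(y_i^2+s_i)^{1/2}$ at random with mean $y_i$ gives a random point of this set, with $\mathbb E f_2(\mathbf y')=F_2(\mathbf y,\mathbf s)$. By connectedness, some point of the set has $f_2(\mathbf y')=F_2(\mathbf y,\mathbf s)$. This point is feasible. Since $L$ is unchanged, its objective value is $v(\emptyset)$, a contradiction.

Thus $Z=\{j\}$ and every optimal solution has $s_j>0$. Hence $v(\{j\})>v(\emptyset)$. □

## 3. The case of three or four constraints

### 3.1. The examples

The idea is to let an auxiliary vector $\mathbf t$ select one of $N$ variables $x_i$, which must then carry almost all the norm of $\mathbf x$. We also force $\sum_ix_i$ to be almost zero. These requirements are incompatible, but they become compatible as soon as any one $x_i$ is relaxed.

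Let $m\in\{3,4\}$, $r=m-2$, and $N=q^r$ for an integer $q\ge2$. Let $\mathbf p_1,\dots,\mathbf p_N$ be the points of the grid $\{0,\frac1{3q},\dots,\frac{q-1}{3q}\}^r$, and put

$$
w_i=\frac1{1-\|\mathbf p_i\|^2}\in\left[1,\frac43\right],\qquad
\Lambda=\max_i\sum_{j\ne i}\|\mathbf p_j-\mathbf p_i\|^{-2}.
$$

All distances are below $1/2$, so $\Lambda\ge N$. For $r=1$ we have $\Lambda\le 9q^2\pi^2/3\le30N^2$. For $r=2$, at most $8d$ points lie $d$ grid steps from a given one in the maximum norm, so $\Lambda\le72N(1+\log q)$.

For $\mathbf y=(\mathbf x,\mathbf t)\in\mathbb R^N\times\mathbb R^r$, define

$$
g_0=\sum_iw_ix_i^2-1,\qquad
g_l=\sum_iw_ip_{il}x_i^2-t_l\quad(1\le l\le r),\qquad
g_{r+1}=\frac1{\sqrt N}\sum_ix_i .
$$

Our instance of (1) is

$$
\begin{aligned}
f_1&=\|\mathbf y\|^2-1,\\
f_{1+l}&=f_1-g_l\qquad l=1,\dots,r+1,\\
f_0&=\frac1{20}\Bigl(g_0-5\sum_{h=1}^mf_h\Bigr).
\end{aligned}\tag{6}
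$$

Each constraint has quadratic coefficients in $[5/9,1]$, a linear part of norm at most one, and value $-1$ at the origin. The quadratic coefficients of $f_0$ lie in $[-1,0)$. Thus Assumption 1.1 holds, and the data remain well scaled as $N$ grows. For $m=3$, we are minimizing a concave function over two balls and one ellipsoid.

**Theorem 3.1.** *For instance (6) we have $v^*\ge1/(4000\Lambda)$, while $v(S)\le0$ whenever $S$ omits one of the variables $x_i$. If $m=3$, then $v(S)\le0$ for every proper subset $S$ of the $n=N+1$ variables. Consequently, for $k\ge2$ and an absolute constant $c>0$,*

$$
G_3(k)\ge\frac1{120000\,(k+1)^2},\qquad G_4(k)\ge\frac c{k\log k}.
$$

**Proof.** Suppose that $S$ omits $x_i$. Take $\mathbf x=\mathbf 0$ and $\mathbf t=\mathbf p_i$. Give the value $1/w_i$ to the component of $\mathbf s$ associated with $x_i$, and zero to the others. The relaxed values of $f_1,g_0,\dots,g_{r+1}$ all vanish, so $v(S)\le0$.

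Next, let $\mathbf y$ be feasible for (1), and put $e=-\sum_{h=1}^mf_h\ge0$. Then $|f_1|\le e$, $|g_l|\le e$ for $l\ge1$, and $20f_0=g_0+5e$. Using $w_i\|\mathbf p_i\|^2=w_i-1$, we obtain the identity

$$
U:=\sum_iw_i\|\mathbf p_i-\mathbf t\|^2x_i^2=(1+\|\mathbf t\|^2)g_0-f_1-2\sum_{l=1}^rt_lg_l.\tag{7}
$$

Since $\|\mathbf t\|\le1$ and $r\le2$, the last two terms add up to at most $4e$. Hence

$$
U+e\le(1+\|\mathbf t\|^2)(g_0+5e).
$$

This shows that $f_0\ge0$ and $U+e\le40f_0$.

Assume that $f_0<1/(4000\Lambda)$, so that $U,e<1/(100\Lambda)$. Let $\mathbf p_i$ be a grid point nearest to $\mathbf t$. Then $\|\mathbf p_j-\mathbf t\|\ge\|\mathbf p_j-\mathbf p_i\|/2$ for all $j$. The Cauchy–Schwarz inequality and the bound on $g_{r+1}$ give

$$
\sum_{j\ne i}|x_j|\le2\sqrt{U\Lambda}\le\frac15,\qquad
|x_i|\le\sqrt N e+\frac15\le\frac{21}{100}.
$$

Thus $\|\mathbf x\|\le1/2$ and $g_0\le-2/3$. This contradicts $g_0+5e\ge0$ and proves the bound on $v^*$.

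Finally, let $m=3$ and suppose that $S$ omits $t$. Take $x_1=-x_2=(w_1+w_2)^{-1/2}$, all other $x_i$ equal to zero, and $t=\sum_iw_ip_ix_i^2$. Then $g_0=g_1=g_2=0$, and (7) gives $f_1=-U$. Assigning the value $U$ to the component of $\mathbf s$ associated with $t$ makes all the $F_h$ vanish.

The bounds on $G_3$ and $G_4$ follow by taking the least $q$ with $q^r>k$. □

**Remark 3.1.** Standard semidefinite strengthenings do not remove this gap. The first relaxed solution in the proof is obtained by averaging $(\mathbf y,\mathbf y\mathbf y^T)$ over the two points $\mathbf y=(\pm w_i^{-1/2}\mathbf e_i,\mathbf p_i)$. It therefore satisfies the Shor relaxation, as well as the McCormick inequalities of every box containing both points. Consider a branch-and-bound method that uses these bounds and starts from $[-1,1]^n$. However many nodes it creates, its global lower bound cannot become positive until it has split or tightened the range of every $x_i$.

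### 3.2. An upper bound

We now show that no example can do substantially better. We will add indices to $S$ greedily and count them by an argument modeled on the sunflower lemma [8]. The following volume estimate is needed.

**Lemma 3.1.** *Let $\mathbf M$ be a $K\times K$ matrix of rank at most $d$, with diagonal entries $-1$ and nonnegative off-diagonal entries. If every row has $\ell_1$ norm at most $3K$, then $K\le2(12d+1)^d$.*

**Proof.** We may assume that the rank is $d$. Choose $d$ rows spanning a parallelotope of maximum volume. By Cramer's rule, each row $\alpha$ is a combination of them with a coefficient vector $\mathbf t^\alpha\in[-1,1]^d$.

The absolute entries of the chosen rows sum to at most $3dK$. Hence, in at least $K/2$ columns, they sum to at most $6d$. If $\alpha\ne\beta$ are the indices of two such columns, then

$$
1\le M_{\alpha\beta}-M_{\beta\beta}\le6d\,\|\mathbf t^\alpha-\mathbf t^\beta\|_\infty .
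$$

So these coefficient vectors fall into different cells when $[-1,1]^d$ is divided into $(12d+1)^d$ equal cubes. □

**Theorem 3.2.** *For every $m\ge3$ there exists $C_m$ such that, for all $k\ge2$,*

$$
G_m(k)\le C_m\,k^{-2/(m-2)}(\log k)^{m/(m-2)}.
$$

**Proof.** Consider a regular problem. All implied constants depend only on $m$.

*Construction of $S$.* Put $E(\eta)=\eta+\eta\log(1+1/\eta)$. Starting from $S=\emptyset$, we proceed in phases $\ell=1,2,\dots$, with $\eta=2^{-\ell}$. At the start of a phase we will have $v^*-v(S)\le E(2\eta)$. For the first phase this follows from (4).

During a phase, take a minimizer $(\mathbf y,\mathbf s)$ over $R(S)$ of

$$
F_0(\mathbf y,\mathbf s)+\eta\log\bigl(1+\tau(\mathbf s)/\eta\bigr).
$$

The minimum is at most $v^*$, and it is also at most $v(S)+\eta\log(1+1/\eta)$. If $\tau(\mathbf s)\le\eta$, then (4) gives $v^*-v(S)\le E(\eta)$ and the phase ends. Otherwise we record $(\mathbf y,\mathbf s)$, add the support of $\mathbf s$ to $S$, and repeat. Each phase is finite because $S$ grows.

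*Properties of the records.* By concavity of the logarithm, a recorded point also minimizes $F_0+\rho\tau$ over the current $R(S)$, where $\rho=\eta/(\eta+\tau(\mathbf s))$. Thus Lemma 2.1 applies, and $\rho\tau(\mathbf s)>\eta/2$.

We index the records of one phase by Greek letters and set

$$
I_\alpha=\{i:\nu_i^\alpha<0\},\qquad J_\alpha=\{i:s_i^\alpha>0\}.
$$

Then $\emptyset\ne J_\alpha\subseteq I_\alpha$ and $|I_\alpha|\le m-1$. The sets $J_\alpha$ are pairwise disjoint by construction.

The recorded values of $F_0$ lie in $[v^*-E(2\eta),v^*]$. We can therefore divide the records into $O(\ell)$ classes, within each of which the values differ by at most $\eta/4$. For $\alpha,\beta$ in one class, possibly equal, (5) gives

$$
\sum_i\nu_i^\alpha\left[(y_i^\beta-y_i^\alpha)^2+s_i^\beta\right]\le-\frac\eta4.\tag{8}
$$

Divide $[-1,1]$ into $q=\lceil4\sqrt{m/\eta}\,\rceil$ equal intervals. We say that a family of records from one class has *core* $C$ if:

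- $C\subseteq I_\alpha\setminus J_\alpha$ for every member $\alpha$;
- for each $i\in C$, the values $y_i^\alpha$ of all members lie in one interval.

The nonempty sets $P_\alpha=I_\alpha\setminus C$ are its *petals*. Within such a family, each term of (8) with $i\in C$ is at least $-\eta/(4m)$, because $\nu_i^\alpha\ge-1$ and $s_i^\beta=0$. Hence

$$
\sum_{i\notin C}\nu_i^\alpha\left[(y_i^\beta-y_i^\alpha)^2+s_i^\beta\right]\le0.\tag{9}
$$

*Families with disjoint petals.* Consider $K$ records with core $C$ and pairwise disjoint petals. Let $\bar{\mathbf y}$ be the average of their vectors $\mathbf y^\beta$, and define

$$
V_i=\sum_\beta\left[(y_i^\beta-\bar y_i)^2+s_i^\beta\right],\qquad
M_{\alpha\beta}=\sum_{i\in P_\beta}\nu_i^\alpha V_i .
$$

We have $M_{\alpha\alpha}<0$, since $V_i>0$ on $J_\alpha\subseteq P_\alpha$. For $\beta\ne\alpha$ we have $M_{\alpha\beta}\ge0$, since $P_\beta\cap I_\alpha=\emptyset$. Row $\alpha$ depends linearly on $(1,\lambda_1^\alpha,\dots,\lambda_m^\alpha)$, so $\mathbf M$ has rank at most $m+1$. Moreover,

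$$
\sum_\beta\left[(y_i^\beta-y_i^\alpha)^2+s_i^\beta\right]=V_i+K(y_i^\alpha-\bar y_i)^2\in\bigl[V_i,(K+1)V_i\bigr].
$$

Sum (9) over $\beta$, using the upper estimate for $i\in P_\alpha$ and the lower estimate elsewhere. After dropping the nonnegative terms outside the petals, we obtain

$$
\sum_{\beta\ne\alpha}M_{\alpha\beta}\le(K+1)|M_{\alpha\alpha}|.
$$

Dividing row $\alpha$ by $|M_{\alpha\alpha}|$ and applying Lemma 3.1 gives

$$
K\le K_m:=2(12m+13)^{m+1}.
$$

*Counting the records.* Let $N_j$ be the largest size of a family with a core of $j$ elements. Since $|I_\alpha\setminus J_\alpha|\le m-2$, we have $N_{m-1}=0$.

Given a family with core $C$, choose a maximal subfamily with disjoint petals. The union of these petals has at most $mK_m$ elements and meets every petal of the family. Fix an index $i$ in this union. Among the records with $i\in P_\alpha$, at most one has $i\in J_\alpha$. The others split into at most $q$ families with core $C\cup\{i\}$. Therefore

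$$
N_j\le mK_m(1+qN_{j+1}),\qquad j=0,\dots,m-2.
$$

A class has the empty core, so it contains at most $N_0=O(q^{m-2})$ records.

Each record adds fewer than $m$ indices to $S$. Summing over classes and phases, we find that after phase $\ell$

$$
|S|\le C\ell\,2^{\ell(m-2)/2},\qquad v^*-v(S)\le C\ell\,2^{-\ell},
$$

where $C$ depends only on $m$. Take the largest $\ell$ for which the first bound is at most $k$. Then $\ell=O(\log k)$ and $2^{-\ell}=O\bigl((\log k/k)^{2/(m-2)}\bigr)$, which proves the result. If there is no such $\ell$, then $k$ is bounded in terms of $m$ and $G_m(k)\le1$ suffices. □

## 4. The case of an arbitrary number of constraints

The exponent in Theorem 3.2 tends to zero as $m$ grows. In this section we show that the correct limiting exponent is $1/2$.

### 4.1. An upper bound

We round the relaxed variables with random signs, as in the probabilistic proof of the Shapley–Folkman–Starr theorem [6]. This preserves all quadratic terms. The error in the linear terms is cheap to correct if $S$ contains the variables with the largest leverage scores. Scaling at the analytic center makes the estimate independent of the data.

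**Theorem 4.1.** *For all $m,k\ge1$, we have $G_m(k)\le39(m+1)^{3/2}k^{-1/2}$.*

**Proof.** Put $d=m+1$ and $\theta=3d^{3/2}/\sqrt k$. We may assume that $\theta\le1$ and $k<n$.

Consider the convex functions $\varphi_0=f_0+f_1-v^*-1$ and $\varphi_h=f_h$, $h=1,\dots,m$. The set where they are all negative is bounded. It is nonempty, since $\varphi_0\le-1$ at an optimal solution and there are strictly feasible points arbitrarily close to it. Let $\bar{\mathbf y}$ maximize $\sum_{h=0}^m\log(-\varphi_h)$, and let $\kappa_h=-\varphi_h(\bar{\mathbf y})$. Then $\kappa_0\le2$, $\kappa_1\le1$ and $f_0(\bar{\mathbf y})\le v^*+2$. Write

$$
\frac{\varphi_h(\bar{\mathbf y}+\mathbf w)}{\kappa_h}=-1+\boldsymbol\beta_h^T\mathbf w+\sum_i\alpha_{hi}w_i^2 .
$$

Here $\alpha_{hi}\ge0$, and $\sum_h\boldsymbol\beta_h=\mathbf 0$ by the choice of $\bar{\mathbf y}$.

Let $D_i=\sum_h\alpha_{hi}>0$ and $\|\mathbf w\|_D^2=\sum_iD_iw_i^2$. Let $\Pi$ be the projector, orthogonal for this norm, with kernel $\{\mathbf w:\boldsymbol\beta_h^T\mathbf w=0\text{ for all }h\}$. The numbers $\pi_i=\|\Pi\mathbf e_i\|_D^2/D_i$ sum to the rank of $\Pi$, which is at most $d$. Let $S$ consist of the indices of the $k$ largest. Then $\pi_i\le d/k$ for $i\notin S$.

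Let $(\mathbf y,\mathbf s)$ solve (2), and put $\mathbf w=\mathbf y-\bar{\mathbf y}$. The relaxed values

$$
\gamma_h=-1+\boldsymbol\beta_h^T\mathbf w+\sum_i\alpha_{hi}(w_i^2+s_i),\qquad h=0,\dots,m,
$$

are nonpositive. Summing them gives $\sum_iD_i(w_i^2+s_i)\le d$.

Choose independently $x_i=\pm(w_i^2+s_i)^{1/2}$ with mean $w_i$, and hence with variance $s_i$. Then

$$
\mathbb E\|\Pi(\mathbf x-\mathbf w)\|_D^2=\sum_{i\notin S}s_iD_i\pi_i\le d^2/k.
$$

Fix an outcome that satisfies this bound, and let $\mathbf x'=\mathbf x-\Pi(\mathbf x-\mathbf w)$. We have $\boldsymbol\beta_h^T\mathbf x'=\boldsymbol\beta_h^T\mathbf w$ and $\|\mathbf x\|_D\le\sqrt d$. Hence

$$
\left|\frac{\varphi_h(\bar{\mathbf y}+\mathbf x')}{\kappa_h}-\gamma_h\right|
\le\|\mathbf x'-\mathbf x\|_D\|\mathbf x'+\mathbf x\|_D
\le\frac d{\sqrt k}\Bigl(2\sqrt d+\frac d{\sqrt k}\Bigr)\le\theta.\tag{10}
$$

The cases $h=0,1$ of (10) give $f_0(\bar{\mathbf y}+\mathbf x')\le v(S)+3\theta$. By (10) and convexity, the point $\bar{\mathbf y}+\mathbf x'/(1+\theta)$ is feasible for (1). In particular, $\|\mathbf x'\|\le2(1+\theta)$. Since $f_0+\|\cdot\|^2$ is convex, evaluation at this point yields

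$$
v^*\le\frac{\theta(v^*+2)+v(S)+3\theta}{1+\theta}+\frac{\theta\|\mathbf x'\|^2}{(1+\theta)^2}.
$$

Thus $v^*-v(S)\le5\theta+4\theta(1+\theta)\le13\theta$. □

### 4.2. An example

In (6), rounding $x_i$ changes a constraint by about $N^{-1/2}$, while the gap is at most of order $1/N$ in our estimates. With more constraints we can make the gap almost as large as the change itself. To this end, we force all the other variables to take values at which the affected function is stationary in them.

**Theorem 4.2.** *For every $\delta>0$ there exist $m$ and $c>0$ such that $G_m(k)\ge c\,k^{-1/2-\delta}$ for all $k\ge1$.*

**Proof.** Fix an integer $r\ge6/\delta$. All implied constants depend only on $r$. Let $q=\lfloor k^{1/r}\rfloor+1$ and $N=q^r$, so that $k<N\le2^rk$. Put

$$
\Delta=\frac1{q\sqrt r},\qquad b=\frac{\Delta^2}{4\sqrt N}.
$$

Let $\mathbf p_1,\dots,\mathbf p_N$ be the points of $\{0,\Delta,\dots,(q-1)\Delta\}^r$, and let $d_{ij}=\|\mathbf p_i-\mathbf p_j\|^2$. For $i\ne j$ we have $\Delta^2\le d_{ij}\le1$.

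For $\mathbf x\in\mathbb R^N$, define

$$
\begin{aligned}
A_i(\mathbf x)&=\sum_{j\ne i}(d_{ij}x_j-b)^2
&&=\sum_{j=1}^N\left(d_{ij}^2x_j^2-2bd_{ij}x_j\right)+(N-1)b^2,\\
B_i(\mathbf x)&=\sum_{j\ne i}\frac{(d_{ij}x_j-b)^2}{d_{ij}}-2bx_i
&&=\sum_{j=1}^N\left(d_{ij}x_j^2-2bx_j\right)+\sum_{j\ne i}\frac{b^2}{d_{ij}}.
\end{aligned}
$$

Let $\mathbf H(\mathbf x)$ be the vector with entries

$$
1,\qquad\sum_j\mu(\mathbf p_j)x_j^2,\qquad b\sum_j\mu(\mathbf p_j)x_j,
$$

where $\mu$ runs over the monomials of degree at most four in $r$ variables. Its dimension depends only on $r$, and its norm is $O(1)$ when $\|\mathbf x\|=O(1)$. Now $d_{ij}$ is a quadratic polynomial in $\mathbf p_j$ with bounded coefficients, and the constant terms of $A_i,B_i$ are at most one. Hence there are vectors $\boldsymbol\alpha_i,\boldsymbol\beta_i$ of norm $O(1)$ such that

$$
A_i=\boldsymbol\alpha_i^T\mathbf H,\qquad B_i=\boldsymbol\beta_i^T\mathbf H.
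$$

Consider the following system in $\mathbf x,\mathbf u\in\mathbb R^N$, $\mathbf t\in\mathbb R^r$, and four vectors $\boldsymbol\xi^\pm,\boldsymbol\zeta^\pm$ of the dimension of $\mathbf H$:

$$
\begin{aligned}
&\|\mathbf x\|^2=1, &&\|\mathbf u\|^2=1,\\
&\textstyle\sum_ju_j^2\mathbf p_j=\mathbf t, &&\textstyle\sum_ju_j^2\|\mathbf p_j\|^2=\|\mathbf t\|^2,\\
&\boldsymbol\xi^\pm=\textstyle\sum_ju_j^2\boldsymbol\alpha_j\pm\mathbf H(\mathbf x),\qquad &&\|\boldsymbol\xi^+\|^2=\|\boldsymbol\xi^-\|^2,\\
&\boldsymbol\zeta^\pm=\textstyle\sum_ju_j^2\boldsymbol\beta_j\pm\mathbf H(\mathbf x), &&\|\boldsymbol\zeta^+\|^2=\|\boldsymbol\zeta^-\|^2.
\end{aligned}\tag{11}
$$

We write it as $g_l=0$, $l=1,\dots,m'$. The number $m'$ depends only on $r$, and each $g_l$ is a separable quadratic function with coefficients $O(1)$.

*The system is solvable when any one $x_i$ is relaxed.* Take $\mathbf u=\mathbf e_i$, $\mathbf t=\mathbf p_i$, $x_i=0$, and $x_j=b/d_{ij}$ for $j\ne i$. Replace $x_i^2$ by

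$$
s=1-\sum_{j\ne i}x_j^2\ge\frac{15}{16}.
$$

Since $x_i^2$ does not occur in $A_i$ or $B_i$, their relaxed values are zero. Define $\boldsymbol\xi^\pm,\boldsymbol\zeta^\pm$ by (11), using the relaxed value of $\mathbf H$. Then $\|\boldsymbol\xi^+\|^2-\|\boldsymbol\xi^-\|^2=4A_i=0$ and $\|\boldsymbol\zeta^+\|^2-\|\boldsymbol\zeta^-\|^2=4B_i=0$. All equations thus hold. The squared norm of this solution, plus $s$, is at most $R^2$ for some $R$ depending only on $r$.

*Without relaxation the residual is large.* Take any point of norm at most $R$, and let $\gamma=\max_l|g_l|$. The equations involving only $\mathbf u$ and $\mathbf t$ give

$$
\sum_j\|\mathbf p_j-\mathbf t\|^2u_j^2=O(\gamma).
$$

Let $\mathbf p_i$ be a grid point nearest to $\mathbf t$. All other grid points are at distance at least $\Delta/2$ from $\mathbf t$. Hence $\sum_{j\ne i}u_j^2$ and $|u_i^2-1|$ are $O(\gamma/\Delta^2)$. The last two lines of (11) then imply

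$$
A_i(\mathbf x)\le C\gamma/\Delta^2,\qquad |B_i(\mathbf x)|\le C\gamma/\Delta^2,
$$

where $C\ge1$ depends only on $r$.

Suppose that $\gamma\le b\Delta^4/(4C)$. Then

$$
2b|x_i|\le|B_i|+\frac{A_i}{\Delta^2}\le\frac b2,\qquad
\Bigl(\sum_{j\ne i}x_j^2\Bigr)^{1/2}\le\frac{\sqrt{A_i}+b\sqrt N}{\Delta^2}\le\frac{\sqrt b}{2\Delta}+\frac14\le\frac12.
$$

Thus $\|\mathbf x\|^2\le5/16$, whereas $\|\mathbf x\|^2\ge1-\gamma\ge15/16$. We conclude that $\gamma>b\Delta^4/(4C)$.

*The optimization problem.* Let $\mathbf y$ consist of the variables of (11) divided by $R$, together with one further variable that occurs in no $g_l$. Choose $\kappa>0$, depending only on $r$, so that all coefficients of $\kappa g_l$, as a function of $\mathbf y$, have absolute value at most $1/2$. The problem

$$
\begin{aligned}
\min\quad&-\|\mathbf y\|^2\\
&\|\mathbf y\|^2\le1\\
&\|\mathbf y\|^2\pm\kappa g_l\le1\qquad l=1,\dots,m'
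\end{aligned}\tag{12}
$$

has $m=2m'+1$ ellipsoidal constraints and satisfies Assumption 1.1.

A set $S$ with $|S|\le k<N$ omits some $x_i$. Take the corresponding relaxed solution, divide $s$ by $R^2$, and use the further variable to make the ball constraint active. This gives $v(S)\le-1$. On the other hand, every feasible point of (12) has $\|\mathbf y\|^2\le1-\kappa\max_l|g_l|$. Therefore

$$
v^*-v(S)\ge\frac{\kappa b\Delta^4}{4C}=\frac{\kappa}{16Cr^3}\,N^{-1/2-6/r}.
$$

Since $N\le2^rk$ and $6/r\le\delta$, the result follows. □

Two questions remain open. We do not know which logarithmic factors are needed for $m=3,4$. Nor have we determined the exponent for an individual $m\ge5$. For $m=5$, Theorems 3.1 and 3.2 place it between $2/3$ and $1$.
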